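# When Is Randomization Useless Against Adversarial Examples? A Complete Classification of Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization cannot lower the optimal adversarial risk in binary classification, but it can with three classes. We explain this difference by classifying all losses on finitely many labels, with arbitrary sets of actions. Randomization is useless on every distribution exactly when the achievable expected losses are, cell by cell in some grid, fractional packings of one bipartite graph. For every other loss it already helps on a finite distribution in the plane, for any norm. This follows from a stronger theorem: each loss has a unique smallest closed set of random decisions that suffices for optimal robustness. For cost matrices, randomization is useless exactly when the costs depend on distance in an unweighted tree and satisfy a convexity condition. With three or more classes and a reject option, it is useless exactly when rejection costs at most $1/2$. We also prove the conjecture of Gnecco Heredia et al. (2025) that, unless P = NP, no polynomial-time test recognizes the distributions on which randomization helps.

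## 1 INTRODUCTION

Randomizing a classifier is a much studied defense against adversarial examples (Pinot et al., 2020). The first theoretical question about it is whether the best randomized classifier can beat the best deterministic one. The difference between their risks is called the *randomization gap*.

The answer is known in three situations. The gap is zero in binary classification (Feige et al., 2015; Bhagoji et al., 2019; Gnecco Heredia et al., 2023). It is zero for convex losses, by Jensen's inequality. It can be positive for the 0–1 loss with $K\ge3$ classes (Feige et al., 2018; García Trillos et al., 2023a; Dai et al., 2023). Gnecco Heredia et al. (2025) traced this last phenomenon to three structures in the conflict hypergraph of the data. Zhang et al. (2026) showed that the largest gap on countably supported distributions is $1/2-1/K$.

These results suggest that the number of classes is what matters for discrete problems. The following consequences of our theorems show that it is not. If the classifier may reject at cost $1/2$, the gap vanishes for every $K$, and at cost $0.51$ it returns. For the absolute error on the grades $\{0,1,2\}$ there is no gap, while on the grades $\{0,1,3\}$ there is one. We therefore ask:

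**For which losses is randomization useless on every distribution? When it is useful, which random decisions are needed?**

We answer both questions for all nonnegative losses on finitely many labels.

**Contribution 1: A classification of all losses.** We introduce *bipartite* losses, for which any classifier can be derandomized with a single threshold (Section 3). Our main theorem (Section 4) shows that there is no other way for randomization to be useless. It also attaches to every loss a *core*, which is the smallest set of random decisions, up to closure, that suffices for optimal robustness. For the 0–1 loss with $K\ge3$, the core is the whole simplex.

**Contribution 2: Explicit criteria.** With finitely many actions, there are exactly three obstructions: failure of a Helly property, failure of convexity, and an odd cycle (Section 5). For cost matrices, only trees avoid all three. For regression over a compact connected label space, Jensen's inequality is the only mechanism.

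**Contribution 3: Algorithms and hardness.** The three obstructions can be detected in polynomial time. When they are absent, an optimal deterministic robust classifier can be computed in polynomial time for any number of classes. In contrast, deciding whether a given distribution has zero gap for the 0–1 loss is NP-hard, already with three classes in the plane.

## 2 PRELIMINARIES

**Notations.** We write $\mathbb R_+=[0,\infty)$, $\mathbb N=\{0,1,\dots\}$ and $[K]=\{1,\dots,K\}$. Vectors are compared coordinatewise. For $M\subseteq\mathbb R_+^K$ with closure $\overline M$, we put $M^\uparrow=\overline M+\mathbb R_+^K$, which is a closed set.

**Losses and classifiers.** Let $\mathcal Y=[K]$ with $K\ge2$, let $\mathcal A$ be any nonempty set of actions, and let $\ell:\mathcal A\times\mathcal Y\to\mathbb R_+$. An action matters only through its loss vector $\ell(a)=(\ell(a,y))_y$. Let $L$ be the set of these vectors. At each input, a deterministic classifier selects a vector of $L$. A randomized classifier selects a lottery over actions, whose expected loss vector lies in $\operatorname{conv}L$.

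**Adversarial risk.** Let $\mathcal X$ be a complete separable metric space with closed balls $B(x,\epsilon)$, and let $\mu$ be a Borel distribution on $\mathcal X\times\mathcal Y$. The attacker knows the lotteries but not their outcomes. The risk of a Borel map $f:\mathcal X\to\mathbb R_+^K$ is thus

$$\mathcal R(f)=\mathbb E_{(x,y)\sim\mu}\Big[\sup_{x'\in B(x,\epsilon)}f_y(x')\Big].$$

The supremum is universally measurable, so the expectation is defined. Let $\mathcal R^*_M$ be the infimum of $\mathcal R(f)$ over $M$-valued $f$. The randomization gap is

$$\mathrm{rg}(\mu,\epsilon)=\mathcal R^*_L-\mathcal R^*_{\operatorname{conv}L}.$$

We always have $\mathcal R^*_M=\mathcal R^*_{M^\uparrow}$. Indeed, let $f$ take values in $M^\uparrow$ and let $\eta>0$. Fix a dense sequence in $M$, and replace $f(x)$ by the first term that is at most $f(x)+\eta\mathbf 1$. The resulting classifier takes countably many values, so it can also be lifted measurably to actions or lotteries.

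**Complete menus.** Put

$$D=L^\uparrow,\qquad C=\operatorname{conv}D.$$

The set $C$ is closed (Lemma A.1), so $\mathrm{rg}=\mathcal R^*_D-\mathcal R^*_C$. A point $v\in C$ is *efficient* if no other point $u\in C$ satisfies $u\le v$.

A *menu* is a nonempty set $M\subseteq C$ of allowed decisions. It is *complete* if $\mathcal R^*_M=\mathcal R^*_C$ for all $\mathcal X$, $\mu$ and $\epsilon$. We say that *randomization is useless* for $\ell$ if $L$ is complete.

## 3 DERANDOMIZATION ALONG A BIPARTITE GRID

Conflict graphs are usually built on data points. We build one on the values of the loss.

### 3.1 Grids and bipartite losses

**Definition 3.1.** A *grid* assigns to each label $y$ a family, possibly empty, of disjoint bounded open intervals of $\mathbb R_+$. A pair $s=(y,I)$ with $I$ in this family is a *step*. A number is *integral* for $y$ if it lies in no step of $y$. A vector is integral if all its coordinates are.

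For a vector $v$, let $S(v)$ be the set of steps $(y,I)$ with $v_y\in I$. The *cell* $Q(v)$ is the box in which these coordinates range over $\overline I$, while the integral coordinates keep their value $v_y$. For $s=(y,(a,b))$ we use the affine coordinate

$$q_s(u)=\frac{b-u_y}{b-a}.$$

It equals $1$ at the lower loss $a$ and $0$ at the higher loss $b$. These coordinates identify $Q(v)$ with $[0,1]^{S(v)}$.

**Definition 3.2.** A grid is *bipartite* if there is a bipartite graph $\Gamma$ on its steps such that, for every $v\in C$,

$$C\cap Q(v)=\{u\in Q(v):\ q_s(u)+q_{s'}(u)\le1\text{ for all edges }ss'\text{ of }\Gamma\text{ within }S(v)\}.\tag{1}$$

The loss $\ell$ is *bipartite* if it has a bipartite grid for which all integral points of $C$ lie in $D$.

The right side of (1) is the fractional packing polytope of the graph induced on $S(v)$.

**Illustration.** If the loss is convex in the action, then $C=D$ and the empty grid works. For the binary 0–1 loss, give each label the single step $(0,1)$ and join the two steps by an edge. For the 0–1 loss with a reject option of cost $1/2$, give each label the steps $(0,\frac12)$ and $(\frac12,1)$. The lower step of each label then conflicts with the upper steps of the other labels, and this graph is bipartite for every $K$.

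### 3.2 Rounding with a single threshold

Give each step a sign $\sigma(s)\in\{+1,-1\}$ and let $\theta\in(0,1)$. The map $\rho_\theta$ fixes integral coordinates. It rounds a coordinate lying in $s=(y,(a,b))$ down to $a$ if

$$\sigma(s)=+1\text{ and }q_s\ge\theta,\qquad\text{or}\qquad\sigma(s)=-1\text{ and }q_s>1-\theta,$$

and up to $b$ otherwise. It acts on coordinate $y$ by a nondecreasing function $\rho^y_\theta$, its values are integral, and

$$\int_0^1\rho_\theta(v)\,d\theta=v.\tag{2}$$

**Lemma 3.3.** *A grid is bipartite if and only if its steps can be signed so that $\rho_\theta(C)\subseteq C$ for all $\theta\in(0,1)$.*

**Proposition 3.4.** *Fix a bipartite grid with such signs. For all $\mathcal X,\mu,\epsilon$ and every Borel $f:\mathcal X\to C$, some $\theta$ satisfies $\mathcal R(\rho_\theta\circ f)\le\mathcal R(f)$. Moreover, every integral point of $C$ lies above an efficient integral point. Hence the efficient integral points form a complete menu.*

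Both proofs are in Appendix A. In particular, randomization is useless for bipartite losses.

## 4 THE CORE OF A LOSS AND THE CLASSIFICATION THEOREM

### 4.1 The smallest complete menu

The rounding above is very restricted. It ignores the distribution and the geometry, treats each label separately, and uses one number $\theta$. Our main theorem says that it nevertheless accounts for every complete menu.

**Theorem 4.1.** *Every loss has a bipartite grid whose set $P$ of efficient integral points has the following property. Fix any norm on $\mathbb R^d$, with $d\ge2$, and any $\epsilon>0$. For every menu $M$, the following are equivalent:*

*a) $M$ is complete.*

*b) $\mathcal R^*_M=\mathcal R^*_C$ for all finitely supported distributions on $\mathbb R^d\times\mathcal Y$, with this norm and radius.*

*c) $P\subseteq\overline M$.*

We call $P$ the *core* of the loss. Its closure is the unique smallest closed complete menu. Taking $M=L$ gives the classification.

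**Corollary 4.2.** *If $\ell$ is bipartite, the randomization gap is zero for every space, Borel distribution and radius. Otherwise, for every norm on $\mathbb R^2$ and every $\epsilon>0$, some finitely supported distribution has a positive gap.*

**Proof technique.** The main task is to construct the grid. We lay out a planar graph with $\epsilon$-balls and place an efficient vector at each vertex. If b) holds, these vectors are the means of random vectors in $M^\uparrow$ that preserve every coordinatewise comparison between neighbors.

Call a loss value *pinned* if some such planar graph forces it to stay constant. The steps of the grid are the intervals left free by pinned values. We then show that the efficient faces of each cell have integral vertices.

The edges of these faces tie the steps together, with a sign for each pair. A cycle of negative sign would pin the center of a step, which is impossible. So the steps can be signed consistently. With these signs, the vertices of each face form a lattice, and threshold rounding stays in the face. The full proof is in Appendix B.

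### 4.2 Two special cases

The core can be as large as possible.

**Corollary 4.3.** *For the 0–1 loss with $K\ge3$, the core contains every lottery over the labels. Thus, for every nonempty closed proper subset of the probability simplex, classifiers with outputs in that subset are strictly suboptimal on some finite distribution in the plane.*

For example, no fixed number of fair random bits suffices for optimal multiclass robustness.

A finite distribution uses finitely many labels, so the theorem also applies to regression.

**Corollary 4.4.** *Let $\mathcal A=\mathcal Y$ be a compact connected metric space. Let $\ell$ be continuous, with $\ell(y,y)=0<\ell(a,y)$ for $a\ne y$. The gap vanishes on all finite distributions in the plane if and only if, for every finitely valued random action $A$, some action $a$ satisfies $\ell(a,y)\le\mathbb E\,\ell(A,y)$ for all $y$.*

## 5 FINITE LOSSES: THREE OBSTRUCTIONS, AND TREES

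### 5.1 A combinatorial criterion

Let $\mathcal A$ be finite. List the distinct values of $\ell(\cdot,y)$ as $t_y(0)<\dots<t_y(n_y)$, and put $\Delta_y(k)=t_y(k+1)-t_y(k)$. The *rank* $r_y(a)$ is defined by $\ell(a,y)=t_y(r_y(a))$. Set

$$\delta(y,z)=\min_a\big(r_y(a)+r_z(a)\big).$$

Note that $\delta(y,z)\le\min(n_y,n_z)$. Call $k\in\mathbb N^K$ *feasible* if $k_y+k_z\ge\delta(y,z)$ for all $y\neq z$. Consider three conditions.

- **(H) Helly property.** Every feasible $k$ satisfies $k\ge r(a)$ for some action $a$.
- **(V) Convexity.** For $y\ne z$, the ratio $\Delta_y(k)/\Delta_z(\delta(y,z)-1-k)$ is nondecreasing in $k$, for $0\le k<\delta(y,z)$.
- **(B) No odd cycle.** The graph joining $(y,k)$ to $(z,j)$ whenever $k+j=\delta(y,z)-1$ is bipartite.

**Theorem 5.1.** *Randomization is useless for a finite loss if and only if one can delete some actions, possibly none, without changing $C$, so that the remaining loss satisfies (H), (V) and (B).*

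No action can be deleted if each one is the unique minimizer of the expected loss for some distribution of the label. This holds in the following examples, where $K\ge3$. They show that each obstruction can occur alone.

- **The 0–1 loss.** Here $\delta(y,z)=1$ for $y\ne z$. Only (B) fails.
- **The top-$m$ loss**, with $2\le m<K$. An action is a set of $m$ labels, and it costs $1$ if it misses the true label. Here $\delta=0$, and only (H) fails, at $k=0$.
- **Rejection at cost $\alpha\in(0,1-1/K)$** (Chow, 1970). The values are $0,\alpha,1$, and $\delta(y,z)=2$. A feasible $k$ with $k_y=0$ is served by predicting $y$, and one with no zero entry is served by rejecting. So (H) holds, and so does (B). Condition (V) reads $\frac{\alpha}{1-\alpha}\le\frac{1-\alpha}{\alpha}$.

For $\alpha\ge1-1/K$, rejection does not change the set $C$ of the 0–1 loss, and Corollary 4.3 gives a gap. Hence, for $K\ge3$, **randomization is useless exactly when rejection costs at most $1/2$.**

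### 5.2 The special case of cost matrices

A *cost matrix* is a loss with $\mathcal A=\mathcal Y$ and $\ell(y,y)=0<\ell(a,y)$ for $a\ne y$.

**Theorem 5.2.** *Randomization is useless for a cost matrix if and only if there are a tree with vertex set $\mathcal Y$ and graph distance $d_T$, and strictly increasing functions $g_y$, such that:*

*a) $\ell(a,y)=g_y(d_T(a,y))$ for all $a$ and $y$.*

*b) Whenever $d_T(y,z)=n$, the ratio*

$$\frac{g_y(k+1)-g_y(k)}{g_z(n-k)-g_z(n-k-1)}$$

*is nondecreasing in $k$, for $0\le k<n$.*

*If $\ell$ is a metric, this holds exactly when $\ell$ is a constant multiple of $d_T$ for some such tree.*

Condition b) holds whenever the $g_y$ are convex. So there is no gap in hierarchical classification with the unweighted tree distance, nor in ordinal classification on equally spaced grades with absolute or squared error. There is a gap for the Hamming loss on two or more binary labels, and for any tree metric with two different edge lengths.

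**Illustration.** Take the absolute error on $\{0,1,3\}$ and $\epsilon=1$. Put the labels $0,1,3$ at the points $0,\frac32,3$ of a line, with masses $\frac25,\frac25,\frac15$. A deterministic classifier that predicts $a$ somewhere in the first overlap and $b$ somewhere in the second has risk at least

$$\tfrac15\big(2a+2\max(|a-1|,|b-1|)+3-b\big)\ge\tfrac45.$$

Now predict $0$ on the first ball, and toss a fair coin between $1$ and $3$ elsewhere. The risk is $\frac35$.

### 5.3 Algorithms and hardness

The *conflict graph* of a finite distribution joins two support points if their labels differ and their balls meet. Inputs below are rational.

**Proposition 5.3.** *Conditions (H), (V) and (B) can be checked in time polynomial in the size of the loss matrix. If they hold, a deterministic classifier that is optimal among all randomized classifiers can be computed in polynomial time from the loss matrix, the weights and the conflict graph.*

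The corresponding question about a single distribution has no such test, as conjectured by Gnecco Heredia et al. (2025, Section 4).

**Theorem 5.4.** *Consider the 0–1 loss with $K=3$, and fix an $\ell_p$ norm on $\mathbb R^2$ with $p\in[1,\infty]$. Deciding whether a finite distribution satisfies $\mathrm{rg}(\mu,1)=0$ is NP-hard.*

The proofs for this section are in Appendix C.

## 6 DISCUSSIONS & RELATED WORK

Convexity and bipartiteness were the two known reasons for randomization to be useless. Corollary 4.2 shows that every case combines them. Convexity applies at integral values, and a bipartite graph governs the steps between them.

**Closely related work.** Packing formulations for the 0–1 loss are due to Feige et al. (2018) and Dai et al. (2023). Gnecco Heredia et al. (2025) fix this loss and characterize the finite supports that admit a gap. We fix an arbitrary loss and range over all distributions. Their hardness result compares the gap with a threshold given in the input, whereas Theorem 5.4 concerns its positivity. García Trillos and García Trillos (2025) give dual formulations for general convex losses. We know of no earlier classification of the losses with zero gap.

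Proposition 3.4 extends the level-set argument for binary classification (Bungert et al., 2023; García Trillos et al., 2023b; Gnecco Heredia et al., 2023). Rounding with a shared threshold is standard in optimization (Bertsimas et al., 1999). Complete menus are modeled on the complete classes of Wald (1950). Tree distances and rejection costs at most $1/2$ also have a special role in the design of convex surrogates without an adversary (Ramaswamy et al., 2015, 2018).

Our proofs use the balance criterion of Harary (1953) and the uncrossing argument of Lovász (1983). The reduction to pairwise constraints follows the idea of Baker and Pixley (1975). That triangle-free Helly graphs are trees is a known fact of metric graph theory, a subject surveyed by Bandelt and Chepoi (2008).

Exactness of other relaxations was classified by Karzanov (1998) for 0-extensions and by Kolmogorov et al. (2015) for valued constraint problems. The latter relaxation would charge a data point an expectation of a maximum. A randomized classifier pays a maximum of expectations, so their criterion does not decide our question.

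**Open problems.** We do not determine how large the gap of a non-bipartite loss can be. We also do not classify the losses with zero gap on the real line, where our construction cannot lay out cycles. Finally, our results concern unrestricted classifiers, and randomization may still help within a restricted hypothesis class.

## A SUPPLEMENTARY MATERIAL FOR SECTION 3

We first collect standard facts about convex sets. Faces need not be exposed. The smallest face of a convex set $Z$ containing $v$ consists of the points $u\in Z$ such that $v+\eta(v-u)\in Z$ for some $\eta>0$.

**Lemma A.1.**

*a) If $E\subseteq\mathbb R_+^n$ is closed and upward closed, then so is $\operatorname{conv}E$.*

*b) Every point of $C$ lies above an efficient point. If an efficient point is a convex combination of points of $C$, those with positive weight are efficient.*

*c) Extreme points of $C$ are efficient, and every efficient point is a convex combination of them.*

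*d) A random vector with values in a closed convex set $Z$ and mean $v$ lies almost surely in the smallest face of $Z$ containing $v$.*

*Proof.* a) Upward closure is clear. Suppose that convex combinations $\sum_{j=0}^n\alpha_j^ku_j^k$ of points of $E$ converge to $v$. Pass to a subsequence with $\alpha_j^k\to\alpha_j$. When $\alpha_j>0$, nonnegativity bounds $u_j^k$, so we may assume $u_j^k\to u_j\in E$. Then $v\ge\sum_{\alpha_j>0}\alpha_ju_j$, which gives $v\in\operatorname{conv}E$.

b) Minimize the sum of the coordinates over the compact set $\{u\in C:u\le v\}$. For the second claim, lowering one term would lower the combination.

c) If $u\le v$ are distinct points of $C$, then $v$ is the midpoint of $u$ and $2v-u\in C$, so $v$ is not extreme. The closed convex set $C$ contains no line. It is therefore the sum of the convex hull of its extreme points and its recession cone $\mathbb R_+^K$ (Rockafellar, 1970, Theorem 18.5). For an efficient point, the second summand is zero.

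d) If $v$ is not in the relative interior of $Z$, take a supporting hyperplane at $v$ that does not contain $Z$. The random vector lies in it almost surely. Repeat within the resulting face, which has lower dimension. ∎

### A.1 Proof of Lemma 3.3

**First implication.** Sign the steps by the two sides of $\Gamma$. If $\rho_\theta$ rounds two steps of opposite signs down, then $q_s+q_{s'}>1$. So for $v\in C$, the steps rounded down are independent in $\Gamma$. By (1), the corner $\rho_\theta(v)$ of $Q(v)$ lies in $C$.

**Second implication.** Join $s=(y,(a,b))$ and $s'=(z,(a',b'))$ in $\Gamma$ if $y\ne z$, their signs differ, and no $u\in C$ has both $u_y\le a$ and $u_z\le a'$. This graph is bipartite.

Fix $v\in C$. For $N\subseteq S(v)$, let $u^N$ be the corner of $Q(v)$ with $q=\mathbf 1_N$. We claim that $u^N\in C$ exactly when $N$ is independent. If $N$ contains an edge, then $u^N\notin C$ by definition. For the converse, it suffices to show that an inclusion-minimal $N$ with $u^N\notin C$ is an edge.

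We have $u^\emptyset\ge v$. Also $u^{\{s\}}\ge\rho_\theta(v)$ for any $\theta$ that rounds $s$ down, and such a $\theta$ exists. Hence $|N|\ge2$.

Let $m\in C$ be the average of the points $u^{N\setminus\{s\}}$ over $s\in N$. It has $q=(1-1/|N|)\mathbf 1_N$. If $|N|\ge3$, then $\rho_{1/2}(m)=u^N$. If $|N|=2$ and the two signs agree, then $\rho_\theta(m)=u^N$ for $\theta=1/4$ or $\theta=3/4$. Both cases contradict $u^N\notin C$. So $N=\{s,s'\}$ with opposite signs.

Suppose that $ss'$ is not an edge. Then some $u\in C$ has $u_y=a$ and $u_z=a'$. For $\eta\in(0,1)$, put $m^\eta=(1-\eta)m+\eta u\in C$. The map $\rho_{1/2}$ sends its coordinates $y,z$ to $a,a'$. Each other coordinate of $m^\eta$ tends, as $\eta\to0$, to the corresponding coordinate of $u^N$, which is integral. Since $\rho_{1/2}$ rounds to a nearest integral value, $\rho_{1/2}(m^\eta)\to u^N$. As $C$ is closed, this is a contradiction, and the claim follows.

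Both sides of (1) are convex and are preserved by every $\rho_\theta$. By (2), each is the convex hull of the corners it contains. They contain the same corners, so they are equal. ∎

### A.2 Proof of Proposition 3.4

We may assume $\mathcal R(f)<\infty$. Let $F(x,y)=\sup_{B(x,\epsilon)}f_y$. Monotonicity gives

$$\mathcal R(\rho_\theta\circ f)\le\mathbb E\,\rho^y_\theta(F(x,y)).$$

By (2) and Tonelli's theorem, the right side has average $\mathcal R(f)$ over $\theta$. This proves the first claim.

Let $v\in C$ be integral, and take an efficient $v'\le v$. By (2), $v'$ is a convex combination of its finitely many roundings. One of them is therefore efficient, and $\rho_\theta(v')\le\rho_\theta(v)=v$. Completeness now follows from $\mathcal R^*_M=\mathcal R^*_{M^\uparrow}$. ∎

## B SUPPLEMENTARY MATERIAL FOR SECTION 4

Fix the norm and the radius, and write $B(x)=B(x,\epsilon)$.

### B.1 Planar networks as data distributions

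**Lemma B.1 (Layout).** *Let $G$ be a finite planar graph. There are nonempty finite sets $Z_i\subset\mathbb R^d$ for its vertices, points $c_e$ for its edges, and distinct points $x_{e,i}\in Z_i$ for $i\in e$, called tips, such that:*

*a) The regions $R_i=\bigcup_{x\in Z_i}B(x)$ are pairwise disjoint, and the balls forming each region have a connected intersection graph.*

*b) For $e=ij$, the ball $B(c_e)$ meets $B(x_{e,i})$ and $B(x_{e,j})$. It meets no region other than $R_i$ and $R_j$, and no other ball $B(c_{e'})$.*

*Proof.* Draw $G$ in a two-dimensional subspace with straight edges and no crossings, and dilate the drawing. Let $c_e$ be the midpoint of $e$. Put $x_{e,i}$ on the half of $e$ at $i$, at a distance from $c_e$ strictly between $\epsilon$ and $2\epsilon$. The *star* of $i$ consists of the vertex and the segments from it to its tips.

The two tips of an edge are more than $2\epsilon$ apart. Apart from the two halves of one edge, half-edges at different vertices are disjoint. For a large enough dilation, distinct stars are therefore more than $2\epsilon$ apart. Likewise, $c_e$ is more than $2\epsilon$ from the other midpoints and from the stars of vertices outside $e$. Let $Z_i$ consist of the vertex, its tips, and points along its star at spacing at most $\epsilon$. ∎

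Given vectors $v^i$ at the vertices, the *associated classifier* equals $v^i$ on $R_i$. On the rest of $B(c_{ij})$ it equals one of $v^i,v^j$, and elsewhere it equals any fixed $v^i$.

**Definition B.2.** A *network* is a countable graph whose finite subgraphs are planar, with an efficient vector $v^i$ at each vertex. A *coupling* of it is a family of jointly distributed random vectors $V^i\in C$ with $\mathbb EV^i=v^i$ such that, for all adjacent $i,j$ and all labels $y$,

$$v^i_y\le v^j_y\ \Longrightarrow\ V^i_y\le V^j_y\quad\text{almost surely}.\tag{3}$$

In particular, equal coordinates of neighbors remain equal.

**Lemma B.3.** *If $M$ satisfies assertion b) of Theorem 4.1, then every network has a coupling with all $V^i\in M^\uparrow$.*

*Proof.* **Finite networks.** Apply Lemma B.1, let $f$ be the associated classifier, and let $Z$ be the set of all centers of balls in the layout. The *profile* of a classifier $g$ is

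$$\Pi(g)=\Big(\sup_{B(x)}g_y\Big)_{x\in Z,\ y\in\mathcal Y}.$$

Let $E$ be the set of $w\in\mathbb R_+^{Z\times\mathcal Y}$ such that, for every point $x'$ covered by the balls,

$$\Big(\min_{x\in Z:\ x'\in B(x)}w_{x,y}\Big)_y\in M^\uparrow.\tag{4}$$

This set is closed and upward closed. For $w\in E$, formula (4), extended by a constant outside the balls, defines an $M^\uparrow$-valued classifier with profile at most $w$.

Conversely, let $g$ be $M^\uparrow$-valued. Make it constant on each atom of the finite partition generated by the balls, using one of its values there. The profile does not increase, and it now belongs to $E$.

Suppose that $\Pi(f)\notin\operatorname{conv}E$. By Lemma A.1a and separation, some $\omega\neq0$ satisfies $\omega\cdot\Pi(f)<\inf_{w\in E}\omega\cdot w$. Upward closure forces $\omega\ge0$. After normalization, $\omega$ is a finite distribution with $\mathcal R^*_C<\mathcal R^*_M$, contrary to the assumption.

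So there is a random $M^\uparrow$-valued classifier $h$, with finitely many outcomes, such that $\mathbb E\,\Pi(h)\le\Pi(f)$. For $x\in Z_i$ and $x'\in B(x)$,

$$\mathbb E\,h(x')\le\mathbb E\,\Pi(h)_{x,\cdot}\le v^i.$$

The left side is in $C$ and $v^i$ is efficient, so both inequalities are equalities. Hence every outcome of positive probability is constant on $B(x)$. By connectedness, it is constant on $R_i$. Call this value $V^i$, so that $\mathbb EV^i=v^i$.

If $ij$ is an edge and $v^i_y\le v^j_y$, the profile at $c_{ij}$ gives

$$\mathbb E\max(V^i_y,V^j_y)\le v^j_y=\mathbb EV^j_y.$$

This proves (3).

**Countable networks.** Take couplings of an exhausting sequence of finite induced subnetworks. For each $i$, the laws of $V^i$ are tight, since $V^i$ is nonnegative with a fixed mean. A diagonal subsequence converges in finite-dimensional distributions.

The conditions $V^i\in M^\uparrow$ and (3) are closed, so they pass to the limit. Fatou's lemma gives $\mathbb EV^i\le v^i$. As $\mathbb EV^i\in C$, efficiency gives equality. ∎

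### B.2 Proof of Theorem 4.1

**Step 1: The grid.** A number $t$ is *pinned* for $y$ if some network has a vertex $i$ such that $V^i_y=t$ almost surely in every coupling. The constant coupling shows that then $v^i_y=t$. This notion depends only on $C$.

Let $T_y$ be the closure of the set of pinned numbers. The steps of $y$ are the bounded components of $\mathbb R\setminus T_y$.

Every coordinate of an extreme point of $C$ is pinned, by a network with one vertex. By Lemma A.1c, each coordinate of an efficient point $v$ then lies between two pinned numbers. So for efficient $v$, the coordinate $v_y$ is integral exactly when $v_y\in T_y$.

**Step 2: Anchoring.** Let $i$ be a vertex of a network with $v^i_y\in T_y$. Choose pinned numbers $t_n\to v^i_y$, all weakly on the same side of $v^i_y$. For each $n$, add a disjoint copy of a network that pins $t_n$, and join its pinned vertex to $i$. The new edges are bridges, so the result is a network.

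In any coupling of it, (3) shows that $V^i_y$ stays on one side of its mean. Hence $V^i_y=v^i_y$ almost surely. We say that $i$ is *anchored* once this has been done for all integral coordinates of $v^i$.

For efficient $v$, define

$$C_v=\{u\in C:\ u_y=v_y\text{ whenever }v_y\text{ is integral}\}.$$

The set $C\cap Q(v)$ is a neighborhood of $v$ in $C_v$. By Lemma A.1d:

$(\ast)$ At an anchored vertex with vector $v$, every coupling lies almost surely in the smallest face of $C_v$ containing $v$.

**Step 3: Efficient faces have integral vertices.** Let $v$ be efficient, and let $F(v)$ be the smallest face of the compact convex set $C\cap Q(v)$ containing $v$. All its points are efficient, by Lemma A.1b.

Let $w$ be an extreme point of $F(v)$. It is extreme in $C\cap Q(v)$, and therefore in the subset $C\cap Q(w)$. This subset is a neighborhood of $w$ in $C_w$, so $w$ is extreme in $C_w$.

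By $(\ast)$, all coordinates of $w$ are pinned. Thus $w$ is a corner of $Q(v)$. So $F(v)$ is a polytope whose vertices are corners.

**Step 4: Consistent signs.** A *link* is an edge $e=[w,w']$ of one of the polytopes $F(v)$, with a fixed orientation. Let $m$ be its midpoint. The link *crosses* the steps of $S(m)$, and $m$ lies at the center of each of them. For $s\in S(m)$, put

$$\kappa_e(s)=q_s(w')-q_s(w)\in\{+1,-1\}.$$

The link is a face of $C\cap Q(m)$, which is a neighborhood of $m$ in $C_m$. So the smallest face of $C_m$ containing $m$ lies on the line through $w$ and $w'$. By $(\ast)$, an anchored vertex with vector $m$ has $V=m+\xi(w'-w)$ for a real random variable $\xi$. Thus

$$q_s(V)-\tfrac12=\kappa_e(s)\,\xi\qquad\text{for all }s\in S(m).\tag{5}$$

Form a signed multigraph on the steps. For each link $e$ and each two steps $s,s'$ that it crosses, join $s$ and $s'$ with sign $\kappa_e(s)\kappa_e(s')$. We claim that the product of the signs along every closed walk is $+1$.

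Suppose that $s_0,e_1,s_1,\dots,e_n,s_n=s_0$ has product $-1$. Traversing it three times if necessary, we may assume $n\ge3$. Take a cycle on the vertices $1,\dots,n$, put the midpoint of $e_j$ at vertex $j$, and anchor each of these vertices. Consider any coupling, with indices taken modulo $n$.

The vectors at $j$ and $j+1$ both lie at the center of $s_j$. By (3), we may define

$$X_j=q_{s_j}(V^j)-\tfrac12=q_{s_j}(V^{j+1})-\tfrac12.$$

By (5), $X_j=\kappa_{e_j}(s_{j-1})\kappa_{e_j}(s_j)X_{j-1}$. Going around the cycle gives $X_0=-X_0$. So $X_0=0$ in every coupling, and the center of $s_0$ is pinned. This contradicts the definition of a step.

Fix a root in each component of the multigraph, and let $\sigma(s)$ be the sign of any walk from the root to $s$. The claim makes this well defined. For every link $e$, the product $\sigma(s)\kappa_e(s)$ is then the same for all steps that $e$ crosses.

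**Step 5: Rounding stays in the face.** Use the coordinates $p_s=q_s$ if $\sigma(s)=+1$, and $p_s=1-q_s$ otherwise. In these coordinates, $\rho_\theta$ replaces each $p_s$ by $\mathbf 1\{p_s\ge\theta\}$. By Steps 3 and 4, $F=F(v)$ is a polytope with 0/1 vertices, and the two ends of each of its edges are comparable.

We show that the coordinatewise maximum $w\vee w'$ of two vertices is a vertex. We use induction on their Hamming distance. There is nothing to prove if $w'\le w$.

Otherwise, let $F'$ be the face of $F$ on which the common coordinates of $w$ and $w'$ are fixed. The linear function $\sum_{s:\,w_s<w'_s}p_s$ is larger at $w'$ than at $w$. It is therefore larger at some neighbor $w''$ of $w$ in $F'$. Comparability gives $w\le w''$, and membership in $F'$ gives $w''\le w\vee w'$. So $w''$ is strictly closer to $w'$ than $w$ is, and $w''\vee w'=w\vee w'$. This completes the induction. The argument for the minimum $w\wedge w'$ is symmetric.

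Write $v=\sum_w\alpha_ww$ as a convex combination of vertices that maximizes $\sum_w\alpha_w|w|^2$, where $|w|$ counts the ones. If two incomparable vertices had positive weight, moving some of it to their maximum and minimum would increase this sum. So the vertices used form a chain $w^1\le\dots\le w^r$.

For $\theta\in(0,1)$, it follows that $\rho_\theta(v)=w^j$, where $j$ is the largest index with $\sum_{i\ge j}\alpha_{w^i}\ge\theta$. Hence $\rho_\theta(v)\in F$, and so

$$\rho_\theta(v)\in P\qquad\text{for every efficient }v\text{ and every }\theta\in(0,1).\tag{6}$$

By monotonicity and Lemma A.1b, $\rho_\theta(C)\subseteq C$. The grid is bipartite by Lemma 3.3.

**Step 6: The equivalences.** Proposition 3.4 gives c) ⇒ a), and a) ⇒ b) is immediate.

Assume b) and let $v\in P$. Then $C_v=\{v\}$, so an anchored vertex with vector $v$ has $V=v$ in every coupling. Lemma B.3 gives $v\in M^\uparrow$. Since $v$ is efficient and $\overline M\subseteq C$, we get $v\in\overline M$. ∎

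**Remark B.4.** The core contains all extreme points of $C$. Moreover, $T_y$ is the closure of $\{v_y:v\in P\}$. Indeed, these coordinates lie in $T_y$ by Step 1. Conversely, a pinned number is a coordinate of an efficient point, and rounding moves that point into $P$ without changing this coordinate.

### B.3 Proofs of the corollaries

**Corollary 4.2.** The first claim follows from Proposition 3.4. If no finite planar distribution has a gap, Theorem 4.1 gives $P\subseteq\overline L$. Every integral point of $C$ lies above a point of $P$, so it lies in $D$. Thus $\ell$ is bipartite. ∎

**Corollary 4.3.** The efficient points are the vectors $\mathbf 1-p$ with $p$ in the simplex. The values $0$ and $1$ are integral for every label. Put $\varphi_y(t)=1-\rho^y_{1/2}(1-t)$, which is nondecreasing and fixes $0$ and $1$. By (6), for any three labels, say $1,2,3$,

$$\varphi_1(s)+\varphi_2(t)+\varphi_3(1-s-t)=1\qquad(s,t\ge0,\ s+t\le1).$$

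Setting $s=0$ or $t=0$ gives $\varphi_1(u)=\varphi_2(u)=1-\varphi_3(1-u)$. Hence $\varphi_1(s)+\varphi_1(t)=\varphi_1(s+t)$. A monotone additive function on $[0,1]$ that fixes $1$ is the identity. So every number in $[0,1]$ is integral, and every efficient point is in the core. ∎

**Corollary 4.4.** If the stated condition holds, then $C=D$ for every finite set of labels, so there is no gap.

Conversely, suppose there is no gap. Take increasing finite label sets $\mathcal Y_n$ with dense union, keeping all the actions. In the problem with labels $\mathcal Y_n$, each $z\in\mathcal Y_n$ gives a face $\{v\in C:v_z=0\}$, which is an orthant with apex $\ell(z)$. So $\ell(z)$ is extreme, and $\ell(z,y)\in T_y$ for all $y,z\in\mathcal Y_n$.

Fix $y\in\bigcup_n\mathcal Y_n$. The set $\ell(\mathcal A,y)$ is a compact interval containing $T_y$, and the values $\ell(z,y)$ become dense in it. So the longest step of $y$ has length tending to $0$.

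Let $v_y=\mathbb E\,\ell(A,y)$. In each finite problem $\rho_{1/2}(v)\in D$, and $L$ is compact. So there are actions $a_n$ with $\ell(a_n,y)\le v_y+o(1)$ for each fixed $y$ in the union. A limit point of $(a_n)$ satisfies the required inequality on a dense set of labels, and by continuity on all of them. ∎

## C SUPPLEMENTARY MATERIAL FOR SECTION 5

We identify $(y,k)$ with the step $(y,(t_y(k),t_y(k+1)))$, and write $t(k)=(t_y(k_y))_y$. For $y\ne z$, let $\Lambda_{yz}$ be the polygonal line through the points

$$\big(t_y(k),\ t_z(\delta(y,z)-k)\big),\qquad0\le k\le\delta(y,z).$$

Condition (V) says that each $\Lambda_{yz}^\uparrow$ is convex.

### C.1 Proof of Theorem 5.1

**Sufficiency.** It suffices to treat the loss that remains after deletion. Use the steps $(y,k)$, signed according to (B).

A point of $\Lambda_{yz}$ that is not a grid point lies on the decreasing diagonal of a grid rectangle. There $q_s+q_{s'}=1$ for two steps of opposite signs, so exactly one of them is rounded down. Hence every point of $\Lambda_{yz}$ rounds to a grid point with rank sum $\delta(y,z)$. By monotonicity:

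$(\ast\ast)$ A point of $\Lambda_{yz}^\uparrow$ with coordinates at most $t_y(n_y)$ and $t_z(n_z)$ rounds to a grid point with rank sum at least $\delta(y,z)$.

By the definition of $\delta$, the set $\Lambda_{yz}^\uparrow$ contains the projection of $L$ on the coordinates $y,z$. By (V), it contains the projection of $\operatorname{conv}L$. So for $v\in\operatorname{conv}L$ we have $\rho_\theta(v)=t(k)$ with $k$ feasible, and (H) gives $t(k)\in D$. By monotonicity, $\rho_\theta(C)\subseteq D$. The loss is therefore bipartite, by Lemma 3.3.

**Necessity.** By Theorem 4.1, $P\subseteq L$. Keep only the actions whose vectors lie in $P$. By Remark B.4, the set $C$ is unchanged, and the grid of Theorem 4.1 has exactly the steps $(y,k)$ of the remaining loss.

Fix $y\ne z$, and let $C_{yz}$ be the projection of $C$. Its efficient points form a convex, strictly decreasing polygonal line $\Lambda$, possibly a single point. The line starts at abscissa $t_y(0)$ and ends at ordinate $t_z(0)$. Its ends are projections of actions.

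Rounding acts coordinatewise, so it preserves $C_{yz}$. By (2), each point of $\Lambda$ is a convex combination of corners of its cell that lie in $C_{yz}$. Those with positive weight are efficient in $C_{yz}$, hence pairwise incomparable. So each point of $\Lambda$ is either a grid point or an interior point of the decreasing diagonal of a grid rectangle.

Thus $\Lambda$ is a chain of such diagonals. Its grid points have ranks $(k,c-k)$, $0\le k\le c$, for some $c$. The ends give $\delta(y,z)\le c$. A grid point of smaller rank sum lies below an efficient point, so it is outside $C_{yz}$. Therefore $c=\delta(y,z)$ and $\Lambda=\Lambda_{yz}$, which proves (V).

Next, consider a rectangle whose diagonal lies in $\Lambda$. Its center is in $C_{yz}$, and its lower left corner is not. If its two steps had the same sign, then $\theta=1/4$ or $\theta=3/4$ would round the center to that corner. So the signs differ, which proves (B).

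It remains to prove (H). Replacing $k_y$ by $\min(k_y,n_y)$ preserves feasibility, and integral points of $C$ lie in $D$. So it suffices to show that $t(k)\in C$ for every feasible $k\le(n_y)_y$.

Take a maximal counterexample, and let $J=\{y:k_y<n_y\}$. Raising any one coordinate in $J$ by one gives a point of $C$.

- If $|J|\ge3$, average three of these points. The average has $q=2/3$ on three steps, so $\rho_{1/2}$ maps it to $t(k)$. Hence $t(k)\in C$.
- If $J\subseteq\{y,z\}$ with $y\ne z$, feasibility puts $(t_y(k_y),t_z(k_z))$ above a point of $\Lambda_{yz}$. That point is the projection of some $v\in\operatorname{conv}L$. All other coordinates of $t(k)$ are maximal, so $v\le t(k)$. Hence $t(k)\in C$.

Both cases are contradictions. ∎

### C.2 Proof of Theorem 5.2

Action $y$ is the only one with zero loss on label $y$. So no action can be deleted, and we must characterize (H), (V) and (B).

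**Sufficiency.** Under a), $r_y(a)=d_T(a,y)$ and $\delta=d_T$. A feasible $k$ describes pairwise intersecting balls of the tree. Pairwise intersecting subtrees have a common vertex, which gives (H). Condition (V) is b). For (B), fix a root $o$ and color $(y,k)$ by the parity of $d_T(o,y)+k$.

**Necessity.** In each use of (H) below, unspecified coordinates $k_w$ equal $n_w$.

Apply (H) with $k_y=0$ and $k_z=\delta(y,z)$. The resulting action must be $y$, so $r_z(y)\le\delta(y,z)$. The reverse inequality holds by the definition of $\delta$. Thus $r_z(y)=\delta(y,z)$, and the definition of $\delta$ now gives the triangle inequality.

Apply (H) with $k_y=1$ and $k_z=\delta(y,z)-1$. By induction, $\delta$ is the path distance of the connected graph $G$ whose edges are the pairs with $\delta=1$. A triangle in $G$ would give a triangle on the steps $(y,0)$, which (B) excludes.

Root $G$ at $o$. Suppose that adjacent vertices $u,v$ have the same depth $n$. Then (H), with $k_o=n-1$ and $k_u=k_v=1$, gives a common neighbor, hence a triangle. So no edge joins two vertices of equal depth.

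Suppose that a vertex $x$ of depth $n$ has distinct neighbors $u,v$ of depth $n-1$. Apply (H) with $k_o=n-1$ and $k_x=k_u=k_v=1$. It gives a vertex of depth $n-1$ that is equal or adjacent to each of $u$ and $v$. This produces an edge between vertices of equal depth, which is impossible.

So $G$ is a tree. Taking $g_y=t_y$ gives a), and (V) gives b).

**Metrics.** Suppose that $\ell$ is a metric satisfying a) and b). Symmetry gives $g_y(1)=g_z(1)$ along each edge, so all edges have the same cost $c$. The triangle inequality gives $\Delta_y(k)\le c$. For $d_T(y,z)=n$, comparing the first and last ratios in b) yields

$$1\le\frac{c}{\Delta_z(n-1)}\le\frac{\Delta_y(n-1)}{c}\le1.$$

Hence all increments equal $c$, and $\ell=c\,d_T$. The converse is immediate. ∎

### C.3 Proof of Proposition 5.3

**Checking the conditions.** Conditions (V) and (B) can be checked directly. For (H), join the steps $(y,i)$ and $(z,j)$ whenever $i+j<\delta(y,z)$. A vector $k\le(n_y)_y$ is feasible exactly when $\{(y,i):i<k_y\}$ is a vertex cover. Every minimal vertex cover has this form, because the neighborhood of $(y,i)$ shrinks as $i$ grows.

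Each $r(a)$ is feasible. So (H) says that every minimal feasible vector equals some $r(a)$. Minimal vertex covers can be listed with polynomial delay (Tsukiyama et al., 1977), and listing at most $|\mathcal A|+1$ of them decides (H).

**Computing a classifier.** Let the support be $(x_i,y_i)_{i\in[n]}$, with weights $\omega_i$. Minimize $\sum_i\omega_iu_i$ subject to

$$t_{y_i}(0)\le u_i\le t_{y_i}(n_{y_i}),\qquad(u_i,u_j)\in\Lambda^\uparrow_{y_iy_j}\ \text{ for each conflict edge }ij.$$

By (V), this is a linear program of polynomial size. The worst-case losses of any randomized classifier satisfy its constraints. So its value is at most $\mathcal R^*_C$.

Round an optimal solution by $u_i\mapsto\rho_\theta^{y_i}(u_i)$. The result changes at no more than $n$ values of $\theta$. By (2), the best choice does not increase the objective. Let $k_i$ be the resulting ranks. By $(\ast\ast)$, $k_i+k_j\ge\delta(y_i,y_j)$ on every conflict edge.

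At an input $x$, let $k_y(x)$ be the least $k_i$ with $y_i=y$ and $x\in B(x_i,\epsilon)$, or $n_y$ if there is no such $i$. This vector is feasible. Predict the first action $a$ with $r(a)\le k(x)$, which exists by (H). The worst-case loss at point $i$ is at most $t_{y_i}(k_i)$, so the classifier is optimal. ∎

### C.4 Proof of Theorem 5.4

We reduce from positive planar 1-in-3-SAT, which is NP-hard (Mulzer and Rote, 2008). Each clause has three unnegated variables, and the variable–clause incidence graph is planar. The question is whether some assignment makes exactly one variable of each clause true.

**A labeling problem.** We build a planar graph with a set $J_i\subseteq\{1,2,3\}$ at each vertex and a label on each edge. A choice of labels $\lambda(i)\in J_i$ is *consistent* if, on each edge $ij$ with label $y$, we have $\lambda(i)=y$ exactly when $\lambda(j)=y$.

Each variable is a vertex with $J=\{1,2\}$, where label $1$ means true. Each clause is a vertex with $J=\{1,2,3\}$. Join each clause to its first variable by an edge labeled $1$.

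For the variable in position $y\in\{2,3\}$, let $z$ be the label outside $\{1,y\}$. Join the variable to the clause by a path with successive edge labels $1,z,y$. Its two inner vertices have the sets $\{1,z\}$ and $\{z,y\}$.

Consistency says that a clause gets label $y$ exactly when its variable in position $y$ is true. So a consistent choice exists if and only if the formula has a 1-in-3 assignment.

A fractional version always exists. Give each clause the uniform lottery. At each variable, give label $1$ probability $1/3$ and label $2$ the rest. At each inner vertex, give $z$ probability $2/3$ and the other allowed label the rest. The two ends of every edge then give its label the same probability.

**The distribution.** Apply Lemma B.1 with $\epsilon=1$. Give $(x,y)$ mass $2$ for all $x\in Z_i$ and $y\in J_i$. For each edge $e=ij$ with label $y$, move one unit of mass from each of $(x_{e,i},y)$ and $(x_{e,j},y)$ to $(c_e,y)$. We omit the normalization.

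Group the mass by the point $x\in Z_i$ at which it started. The balls of a group have a common point, and each label of $J_i$ has mass $2$ in the group. So each group contributes at most $2$ to the robust accuracy of any classifier. The classifier associated with the lotteries above attains $2$ in every group, and is therefore optimal.

A consistent choice also attains $2$ in every group, through its associated deterministic classifier.

Conversely, suppose that a deterministic classifier attains $2$ in every group. At a common point of a group it predicts some $y\in J_i$, and it must predict $y$ throughout all balls of the group that carry label $y$. It is therefore constant on each $B(x)$ with $x\in Z_i$, and hence equal to a constant $\lambda(i)\in J_i$ on $R_i$. If $e=ij$ has label $y=\lambda(i)$, the classifier equals $y$ on $B(c_e)$, so $\lambda(j)=y$. Thus $\lambda$ is consistent.

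The deterministic risk takes finitely many values, so its infimum is attained. Hence the gap is zero exactly when the formula has a 1-in-3 assignment.

**Size of the instance.** A planar graph on $n$ vertices has a straight-line drawing on an $O(n)\times O(n)$ integer grid, computable in polynomial time (de Fraysseix et al., 1990). In this drawing, disjoint half-edges are at distance at least $1/\mathrm{poly}(n)$. A polynomial dilation therefore suffices in Lemma B.1. The layout has polynomially many points, and they can be chosen rational with polynomial bit length. ∎
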